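# Learning Through Decoys in Hide-and-Seek

Claude

*Autonomous unpublished manuscript*

***Abstract*—A no-regret pursuer can be neutralized by a decoy that it cannot tell from the evader, which leaves open what can be learned when decoys may be present. We answer this question for a pursuer that searches $M$ locations per step, faces $d$ adversarial decoys, and is never told which device was real. Two cases are studied. In the first, the evader follows an unknown rule from an arbitrary class. We introduce a combinatorial dimension that is finite exactly when the evader can be caught in all but a vanishing fraction of $T$ steps. The optimal number of misses is either linear or at most $T^{1-1/M}$ up to logarithmic factors. For $1\le d<M$ its possible growth exponents are exactly $[0,1-1/M]\cup\{1\}$, whereas without decoys only 0 and 1 occur. In the second case, the evader agrees with one of finitely many rules in only a fraction $\rho$ of the steps. A variant of Hedge then guarantees an explicit catch rate, equal to $(M/d)\rho^2$ for small $\rho$. With many locations, no policy improves on this rate by more than a factor $49/48$.**

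***Index Terms*—pursuit and evasion, decoys, online learning, list prediction, partial labels, jamming**

## I. Introduction

Repeated hide-and-seek is a basic model of a radio that changes channel to escape a jammer. Wang and Liu [1] studied it through online learning and found a weakness shared by all no-regret pursuers. A decoy parked in one location looks like the best place to search, so the evader can move freely elsewhere. They pointed out the resulting dilemma: no-regret learning is defeated by decoys, and abandoning it may leave the pursuer with no guarantee. What can be guaranteed was left undetermined.

Related work forms two groups. In the first, the feedback contains only correct answers. Littlestone [2] characterized the classes learnable with one guess per step. Moran et al. [3] did so for lists of $M$ guesses, showing that the number of mistakes is bounded or linear. Theirs is the closest earlier result, and it is the case $d=0$ of our problem. Later work allows several correct answers, of which all [4] or one [5], [6] are revealed, and Kosoy [7] obtains a trichotomy of rates for multivalued hypotheses.

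The second group allows ambiguous feedback. The standard guarantees for partial-label learning [8], [9] assume independent samples in which no false label always accompanies the true one, which a parked decoy violates. List-decodable learning [10] uses several outputs to overcome planted data, in a statistical setting. Partial monitoring [11] allows adversarial sequences in a finite game, with the benchmark evaluated under the worst explanation of the signals. We know of no earlier characterization of the classes learnable online through decoys.

Our approach makes no attempt to identify the evader. The pursuer instead arranges that *every* explanation of its observations has been caught often. We obtain the following results.

- An arbitrary class is learnable if and only if its *camouflage dimension* is finite. Every learnable class admits $T^{1-1/M}\,\mathrm{polylog}(T)$ misses, and the bound extends to evaders that change or break their rule (Theorem 1).
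- For $1\le d<M$, every real exponent permitted by this bound occurs. This determines the full spectrum of growth exponents (Theorem 2).
- For partly predictable evaders, which include the fixed-location benchmark of [1], we give a decoy-resistant version of Hedge and a nearly matching converse (Theorems 3 and 4).

Section II gives the model, and Sections III–V give these results in order. Section VI applies them to jamming and Section VII concludes. Longer proofs are in the appendix.

## II. System Model and Problem Formulation

### A. System model

Let $\mathcal C$ be a set of locations and $\mathcal X$ a set of contexts. Both are nonempty and may be infinite. At step $t$ a context $x_t$, such as a time stamp or a channel report, is announced. The evader hides at $y_t\in\mathcal C$ and places at most $d$ decoys. The set $S_t$ of occupied locations satisfies $y_t\in S_t$ and $|S_t|\le d+1$. We call any such pair $(y,S)$ a *placement*, and a sequence $(x_t,y_t,S_t)_{t\le T}$ a *play*.

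Simultaneously the pursuer searches at most $M\ge1$ locations, with marginal probabilities $\alpha_t\in[0,1]^{\mathcal C}$ satisfying $\sum_y\alpha_t(y)\le M$. Every such vector can be realized. Lay intervals of lengths $\alpha_t(y)$ end to end, and select those that meet a uniformly shifted copy of the integers.

The pursuer then observes $S_t$, but neither $y_t$ nor whether it succeeded. A policy therefore has the form
$$\alpha_t=\lambda_t(x_1,S_1,\dots,x_{t-1},S_{t-1},x_t).$$
Our guarantees hold for every play, so they also cover evaders that react to past searches. Our lower bounds use plays drawn in advance.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $M$, $d$, $T$ | searches per step, decoys, horizon |
| $y_t$, $S_t$ | true location, occupied set |
| $\alpha_t(y)$ | probability of searching $y$ |
| $\mathcal H$, $D$ | class of rules, its camouflage dimension |
| $V_T$ | optimal number of misses |

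### B. Formulation: against rule-based evasion

A *rule* is a map $h:\mathcal X\to\mathcal C$. The pursuer knows a nonempty class $\mathcal H$ of rules. Define
$$V_T=\inf_\lambda\ \sup\ \sum_{t=1}^T\bigl(1-\alpha_t(y_t)\bigr),$$
where the supremum is over plays for which some $h\in\mathcal H$ has $y_t=h(x_t)$ for all $t$. Contexts and decoys are unrestricted. We call $\mathcal H$ *learnable* if $V_T=o(T)$.

More generally, $V_{T,L}$ denotes the same value over plays that can be cut into at most $L$ time segments. Each segment must either be a single step or follow one rule of $\mathcal H$. A change of rule adds one segment, and an arbitrary deviation adds at most two. Clearly $V_T\le V_{T,1}$.

### C. Formulation: against partly predictable evasion

A play is *$\rho$-predictable* if some $h\in\mathcal H$ has $h(x_t)=y_t$ in at least $\rho T$ steps. Here the pursuer maximizes the *catch rate* $\frac1T\sum_t\alpha_t(y_t)$ that it can guarantee on all such plays. For finite $\mathcal H$, one search and no decoys, Hedge [12] guarantees $\rho-o(1)$.

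## III. Optimal Pursuit Against Rule-Based Evasion

### A. The camouflage dimension

A pursuer must leave one of any $M+1$ locations unsearched. We therefore follow $M+1$ candidate evaders, which must all remain consistent with one sequence of observations.

Let $\mathbf H=(H_0,\dots,H_M)$ be a tuple of subsets of $\mathcal H$. For a context $x$, an index $j$ and a placement $(y,S)$, form $\mathbf H[x,j,y,S]$ by the replacements
$$H_j\to\{h\in H_j:h(x)=y\},\qquad H_i\to\{h\in H_i:h(x)\in S\}\quad(i\ne j).$$

*Definition 1:* A tuple has rank $-1$ if a component is empty, and rank at least 0 otherwise. For $n\ge0$, it has rank at least $n+1$ if there are a context $x$ and placements $(y^0,S^0),\dots,(y^M,S^M)$, with $y^0,\dots,y^M$ distinct, such that every $\mathbf H[x,j,y^j,S^j]$ has rank at least $n$. The *camouflage dimension* $D\in\{0,1,\dots,\infty\}$ is the rank of $(\mathcal H,\dots,\mathcal H)$.

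*Theorem 1:* For all $M\ge1$, $d\ge0$ and $\mathcal H$:

1) $V_T\ge\min\{D,T\}/(M+1)^2$.

2) If $D<\infty$, then for $1\le L\le T$,
$$V_{T,L}\le K^{(D+2)/M}\,L^{1/M}\,T^{1-1/M},$$
where $K=8(M+1)(D+3)\ln^2\bigl(1+(M+1)(d+1)T\bigr)$.

In particular, $\mathcal H$ is learnable if and only if $D<\infty$.

The bounds do not involve the number of locations. For $d=0$ the components of the tuple always coincide, and $D$ is the $(M+1)$-ary Littlestone dimension of [3].

For $d\ge M$ the theorem extends the decoy effect of [1] to every policy. If the rules take $M+1$ distinct values at some context, repeating that context with all these locations occupied gives $D=\infty$. Otherwise $V_T=0$ and there is nothing to learn. The substantial case is thus $1\le d<M$.

*Proof of part 1):* Let $n=\min\{D,T\}$. Draw $j_1,\dots,j_n$ and $J$ independently and uniformly from $\{0,\dots,M\}$, and start from $(\mathcal H,\dots,\mathcal H)$. At step $t\le n$, take a context and placements witnessing that the current tuple has rank at least $n-t+1$. Announce this context, display $S^{j_t}$, and pass to the tuple with index $j_t$.

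Let the evader's rule be any member of component $J$ of the final tuple, and extend the play arbitrarily under this rule. The rule is consistent with all the displayed sets, and $y_t=y^{j_t}$ whenever $j_t=J$. Both $\alpha_t$ and the witnesses at step $t$ depend only on $j_1,\dots,j_{t-1}$. The expected loss at that step is therefore at least
$$\frac1{(M+1)^2}\,\mathbb E\sum_{j=0}^M\bigl(1-\alpha_t(y^j)\bigr)\ge\frac1{(M+1)^2}.\qquad\blacksquare$$

### B. Pursuit under finite dimension

In [2] and [3], each mistake reveals the truth and lowers the dimension of the set of consistent rules. With decoys, the pursuer does not know when it has missed, and a miss need not lower any such dimension. We measure progress on tuples of posterior samples instead.

Let $P$ be a finitely supported distribution on plays with at most $L$ segments. Let $\mathcal F_{t-1}$ be generated by $x_1,S_1,\dots,x_{t-1},S_{t-1},x_t$. Let $\nu_t$ be the law of $y_t$ given $\mathcal F_{t-1}$, and let $\pi_t$ be the probability that $M+1$ independent draws from $\nu_t$ are all distinct.

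*Lemma 1:* If $D<\infty$, then $\mathbb E\sum_{t=1}^T\pi_t\le LK^{D+2}$.

The proof, given in the appendix, has two ingredients. First, any $M+1$ posterior samples at distinct locations have a certificate of at most $D+1$ steps. The tuples sharing a certificate lie in a product set, so their probability is bounded by a product. Second, a martingale inequality limits how much posterior mass can ever pass through these product sets.

*Proof of part 2):* Write $B$ for the claimed bound. Against $P$, search the $M$ most likely locations under $\nu_t$, and let $\varepsilon_t$ be the remaining mass. After at most $M$ draws from $\nu_t$, the next draw is new with probability at least $\varepsilon_t$. Hence $\pi_t\ge\varepsilon_t^M$. Jensen's inequality and Lemma 1 give
$$\mathbb E\sum_t\varepsilon_t\le T^{1-1/M}\Bigl(\mathbb E\sum_t\pi_t\Bigr)^{1/M}\le B.$$

We remove the prior by minimax duality, a standard device in online learning [13]. The policies form a convex set that is compact in the product topology. The loss on each play is continuous and affine in the policy. For any finite set of plays, the minimax theorem thus gives a policy with loss at most $B$ on all of them. By the finite intersection property, one policy has loss at most $B$ on every play. ∎

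## IV. The Spectrum of Learning Rates

Define the *growth exponent* of a class as $\limsup_T\ln(1+V_T)/\ln T$. Theorem 1 excludes the interval $(1-1/M,1)$. There is no other restriction.

*Theorem 2:* Let $1\le d<M$. For every $\theta\in[0,1-1/M]\cup\{1\}$ there is a class on $M+1$ locations with $V_T=\Theta(T^\theta)$. Hence the set of growth exponents is exactly
$$[0,\,1-1/M]\cup\{1\}.$$

The construction uses the edges of a hypergraph as contexts. The evader has a secret vertex, and it may leave a default location only on edges through that vertex. The density of the hypergraph sets the exponent.

Concatenating hard plays gives $V_{T,L}\ge LV_{\lfloor T/L\rfloor}$. The class with $\theta=1-1/M$ therefore has $V_{T,L}=\Omega(L^{1/M}T^{1-1/M})$, so both exponents in Theorem 1 are sharp.

## V. Against Partly Predictable Evasion

### A. A decoy-resistant Hedge

Let $d\ge1$ and $|\mathcal H|=N<\infty$. Put $\bar M=\max\{M,d+1\}$ and $r_0=1-\sqrt{1-d/\bar M}$, and define
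$$\phi(\rho)=\begin{cases}\dfrac Md\,\rho^2,&\rho\le r_0,\\[2mm] \dfrac Md\,(2r_0\rho-r_0^2),&\rho\ge r_0.\end{cases}$$
Note that $\phi(1)=M/\bar M$.

The algorithm below caps probabilities as in [1] and [14], but it uses a different reward. A rule earns less for pointing to a location that is already searched heavily.

**Hedge-D**

**Parameters:** $r\in(0,r_0]$, $a=2\bar Mr/d$ and $\eta=\sqrt{8\ln N/(9T)}$.

**Initialization:** $w_1(h)=1$ for all $h\in\mathcal H$.

**Repeat** for $t=1,\dots,T$:

1) Let $q_t(y)$ be the fraction of the total weight held by rules with $h(x_t)=y$.
2) If the support of $q_t$ has at most $\bar M$ points, let $p_t$ be its indicator. Otherwise let $p_t(y)=\min\{1,\kappa q_t(y)\}$, with $\kappa$ chosen so that $\sum_yp_t(y)=\bar M$.
3) Search with marginals $\alpha_t=(M/\bar M)p_t$, and observe $S_t$.
4) Set $w_{t+1}(h)=w_t(h)\exp\bigl(\eta g_t(h(x_t))\bigr)$, where
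$$g_t(i)=\max_{y\in S_t}\bigl[a\,\mathbb I(i=y)-p_t(y)\bigr].$$

*Lemma 2:* Let $b=\bar Mr^2/d$. For every $S_t$, we have $\sum_iq_t(i)g_t(i)\le b$.

*Theorem 3:* On every $\rho$-predictable play, the catch rate of Hedge-D is at least
$$\frac Md(2r\rho-r^2)-3\sqrt{\frac{\ln N}{2T}}.$$
For $r=\min\{\rho,r_0\}$, the first term is $\phi(\rho)$.

*Proof:* Since $a\le2/(2-r_0)\le2$, the rewards lie in $[-1,2]$. By Hoeffding's lemma and Lemma 2, the logarithm of the total weight grows by at most $\eta b+9\eta^2/8$ per step. Hence every $h$ satisfies
$$\sum_tg_t(h(x_t))\le bT+3\sqrt{T\ln N/2}.$$
For $N=1$ this follows from Lemma 2 directly.

Because $y_t\in S_t$, we have $g_t(h(x_t))\ge a\,\mathbb I(h(x_t)=y_t)-p_t(y_t)$. Taking the best rule gives
$$\sum_tp_t(y_t)\ge(a\rho-b)T-3\sqrt{T\ln N/2}.$$
Multiplying by $M/(\bar MT)$ completes the proof. ∎

### B. Optimality

*Theorem 4:* Let $\rho\in(0,1]$, $r=\min\{\rho,r_0\}$ and $n=\lfloor d/r\rfloor$. Put $\delta=0$ if $d/r$ is an integer, and $\delta=1/(4n(n+1))\le1/48$ otherwise. Let $\mathcal H$ consist of the constant rules on $m$ locations. For every $\epsilon>0$ and all sufficiently large $m$ and $T$, every policy has catch rate at most $(1+\delta)\phi(\rho)+\epsilon$ on some $\rho$-predictable play.

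Thus $\phi$ is the exact limiting value whenever $d/r$ is an integer, and it is always within a factor $49/48$ of that value.

The square has a simple cause. The decoys can make about $d/\rho$ locations look equally like the evader's home. Each of its $\rho T$ visits home is then intercepted with probability about $M\rho/d$.

## VI. Application to Jamming Defense

We now read locations as channels, the evader as a user, and the pursuer as a jammer.

### A. A user with a preferred channel

Suppose that the user spends a quarter of its time on one channel and that $M=1$. Without a decoy, Hedge asymptotically jams at least a quarter of the transmissions. One parked decoy reduces this fraction to zero [1]. By Theorems 3 and 4, the best guarantee against one decoy, with many channels, is exactly $1/16$.

A jammer with $M=2$ can take $r=r_0$, which requires no knowledge of $\rho$. Against one decoy it then misses a fraction at most $(4-2\sqrt2)(1-\rho)+o(1)$ of the transmissions. This is about $1.17$ times the error rate of the best rule.

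### B. A user with a secret pair of channels

By Theorem 3, any finite family of hopping sequences is learnable once $M>d$. A free choice between two channels changes the outcome.

Let $\mathcal X$ be infinite, and let $\mathcal H$ contain all rules with at most two values. Without decoys, a jammer with $M=2$ misses at most twice. With one decoy, $D=\infty$ for *every* $M<|\mathcal C|$.

To see this, name $M+1$ channels $0,\dots,M$. At each level use a fresh context and the placements $(j,\{0,j\})$. Component $j$ always retains the rule that takes value $j$ on the levels where index $j$ was chosen, and 0 elsewhere. So one decoy gives this user a positive throughput against any jammer that cannot cover the whole band.

## VII. Concluding Remark

The decoy dilemma of [1] comes from the choice of learning objective. A pursuer that covers every explanation of its observations retains strong guarantees, and the camouflage dimension determines when it can catch the evader almost always. These guarantees hold at once for each device that follows a rule, so they also cover groups of $d+1$ indistinguishable evaders.

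The policy of Theorem 1 comes from duality and is not claimed to be efficient. We do not know whether its logarithmic factors can be removed. The small gap between Theorems 3 and 4 remains open, as does the case in which the pursuer observes only the locations it searches.

## Appendix A. Proofs

We begin with a martingale estimate. It combines Doob's inequality with the classical iteration that turns a conditional mean bound into an exponential tail.

*Lemma 3:* Let $(\mathcal F_u)_{u=0}^{T-1}$ be a filtration on a finite probability space with measure $Q$.

1) If $Q(E)=p$, then $\mathbb E\max_uQ(E\mid\mathcal F_u)\le p(1-\ln p)$, with value 0 at $p=0$.

2) If $Z$ takes at most $A$ values and $W=\sum_z\max_uQ(Z=z\mid\mathcal F_u)$, then $Q\bigl(W>2i(1+\ln A)\bigr)\le2^{-i}$ for every integer $i\ge0$.

*Proof:* By Doob's inequality, the maximum in 1) exceeds $v$ with probability at most $\min\{1,p/v\}$. Integrating over $v\in[0,1]$ proves 1).

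For 2), let $W_u$ be the same sum with maxima over times up to $u$, and set $W_{-1}=0$. Let $B=2(1+\ln A)$, and let $\tau$ be the first $u$ with $W_u>iB$. When $\tau$ is finite, $W\le iB+R$, where
$$R=\sum_z\max_{u\ge\tau}Q(Z=z\mid\mathcal F_u).$$
Apply 1) conditionally on $\mathcal F_\tau$. Since the entropy of $Z$ is at most $\ln A$ under any law, $\mathbb E[R\mid\mathcal F_\tau]\le B/2$. Markov's inequality gives $Q(W>(i+1)B)\le Q(W>iB)/2$, and induction completes the proof. ∎

***Proof of Lemma 1:*** Let $\Omega$ be the support of $P$. Set
$$A=1+(M+1)(d+1)T,\qquad\Lambda=8(D+3)\ln^2A,$$
so that $K=(M+1)\Lambda$.

Fix a segmentation of each play, and let $E_s$ be the event that a segment starts at $s$. Fix an enumeration $S[1],\dots,S[d+1]$ of each occupied set, with repetitions if necessary. Let $l_t$ be the least index with $S_t[l_t]=y_t$.

*Step 1: Certificates.* Recording the few times at which a dimension drops is an idea from [15], which we apply to tuples.

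A *certificate* $\sigma$ consists of a root $(s,j_0)$ and $n$ letters $(t_i,j_i,k_i)$, where $0\le n\le D+1$ and
$$1\le s\le T,\quad s\le t_1<\dots<t_n\le T,\quad j_i\in\{0,\dots,M\},\quad k_i\in\{1,\dots,d+1\}.$$
Write $|\sigma|=n$. Put $t(\sigma)=t_n$, or $s-1$ if $n=0$. Let $\sigma_i$ be the prefix with $i$ letters.

On a given play, obtain $\mathbf H^\sigma$ from $(\mathcal H,\dots,\mathcal H)$ by applying the restrictions $[x_{t_i},j_i,S_{t_i}[k_i],S_{t_i}]$ in turn. This tuple depends only on the contexts and occupied sets through step $t(\sigma)$.

For $|\sigma|\le D$, let $Y_j^\sigma(x)$ be the set of locations $y$ for which some placement $(y,S)$ satisfies
$$\operatorname{rank}\mathbf H^\sigma[x,j,y,S]\ge D-|\sigma|.$$
Definition 1 gives the following fact.

(F) If $\operatorname{rank}\mathbf H^\sigma\le D-|\sigma|$, there are no distinct $y^0,\dots,y^M$ with $y^j\in Y_j^\sigma(x)$ for all $j$.

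Let $\tau_j^\sigma$ be the first $u>t(\sigma)$ with $y_u\notin Y_j^\sigma(x_u)$, and let $Z_j^\sigma=(u,l_u)$ for this $u$. Both are $\infty$ if there is no such $u$. Then $Z_j^\sigma$ takes at most $A$ values.

Define events $C_0^\sigma,\dots,C_M^\sigma$ recursively. At a root $(s,j_0)$, the event with index $j_0$ is $E_s$ and the others are $\Omega$. Appending a letter $(u,j,k)$ to $\sigma$ replaces $C_j^\sigma$ by $C_j^\sigma\cap\{Z_j^\sigma=(u,k)\}$ and leaves the other events unchanged.

*Step 2: Distinct locations have a certificate.* Let $\omega^0,\dots,\omega^M$ lie in one atom of $\mathcal F_{t-1}$. Suppose that their locations at step $t$ are distinct and that none lies in $E_t$. We claim that some $\sigma$ with $|\sigma|\ge1$ and $t(\sigma)=t$ has $\omega^j\in C_j^\sigma$ for all $j$.

Let $s<t$ be the last time before $t$ at which one of these plays, say $\omega^{j_0}$, starts a segment. For each $j$, the interval $[s,t]$ lies in one segment of $\omega^j$. That segment has at least two steps, so it follows a rule $h_j\in\mathcal H$.

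For $t(\sigma)<t$, all these plays have the same $\mathbf H^\sigma$. Call such a $\sigma$, with root $(s,j_0)$, *valid* if
$$\omega^j\in C_j^\sigma\ \text{ and }\ h_j\in H_j^\sigma\ \text{ for all }j,\qquad\operatorname{rank}\mathbf H^\sigma\le D-|\sigma|.$$
The root is valid. A valid certificate has nonnegative rank, and so has length at most $D$.

Take a longest valid $\sigma$. By (F), $u=\min_j\tau_j^\sigma(\omega^j)\le t$. Choose $j$ attaining this minimum, and append $(u,j,l_u(\omega^j))$ to obtain $\sigma'$. Then $\omega^i\in C_i^{\sigma'}$ for all $i$.

Suppose that $u<t$. The plays share $x_u$ and $S_u$, so each $h_i$ survives the new restriction. Moreover, $y_u(\omega^j)\notin Y_j^\sigma(x_u)$ gives $\operatorname{rank}\mathbf H^{\sigma'}\le D-|\sigma|-1$. Thus $\sigma'$ is valid, contradicting the choice of $\sigma$. Hence $u=t$, which proves the claim.

*Step 3: An exceptional event.* For $|\sigma|\le D$ define, with $0/0=0$,
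$$q_u^{\sigma,j}(z)=\frac{P(C_j^\sigma\cap\{Z_j^\sigma=z\}\mid\mathcal F_u)}{P(C_j^\sigma\mid\mathcal F_u)},\qquad W_u^{\sigma,j}=\sum_z\max_{v\le u}q_v^{\sigma,j}(z).$$
These quantities are $\mathcal F_u$-measurable. Let
$$\mathcal B=\bigcup_{\sigma,j}\bigl(C_j^\sigma\cap\{W_{T-1}^{\sigma,j}>\Lambda\}\bigr).$$

On $C_j^\sigma$, the vector $q_u^{\sigma,j}$ is the conditional law of $Z_j^\sigma$ given $\mathcal F_u$ under $Q=P(\cdot\mid C_j^\sigma)$. Apply Lemma 3 with $i=\lceil(D+3)\log_2A\rceil$. Since $A\ge3$, we have $2i(1+\ln A)\le\Lambda$. Each event in the union therefore has probability at most $A^{-(D+3)}$.

There are at most $A$ roots, $A^D$ words of length at most $D$, and $M+1$ indices $j$. Consequently
$$(M+1)T\,P(\mathcal B)\le1.\tag{1}$$

*Step 4: Summing over certificates.* Fix the actual play $\omega$. Call a certificate $\sigma$ with $|\sigma|\ge1$ *regular* if
$$W_{t(\sigma)-1}^{\sigma_{i-1},j_i}(\omega)\le\Lambda\qquad\text{for }i=1,\dots,|\sigma|.$$

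Draw $\omega^0,\dots,\omega^M$ independently from $P(\cdot\mid\mathcal F_{t-1})(\omega)$. Suppose that their locations at step $t$ are distinct and that none lies in $E_t\cup\mathcal B$. Then the certificate of Step 2 is regular. Indeed, $\omega^{j_i}$ lies in $C_{j_i}^{\sigma_{i-1}}\setminus\mathcal B$, and $W_{t-1}^{\sigma_{i-1},j_i}$ has the same value at $\omega^{j_i}$ as at $\omega$. A union bound and independence give
$$\pi_t\le(M+1)P(E_t\cup\mathcal B\mid\mathcal F_{t-1})+\sum_{\substack{\sigma\text{ regular}\\ t(\sigma)=t}}\ \prod_{j=0}^MP(C_j^\sigma\mid\mathcal F_{t-1}).\tag{2}$$

Still at $\omega$, define
$$w(s)=\max_uP(E_s\mid\mathcal F_u),\qquad\bar q^{\sigma,j}(z)=\max\{q_u^{\sigma,j}(z):W_u^{\sigma,j}\le\Lambda\},$$
where an empty maximum is 0. Since $W_u^{\sigma,j}$ is nondecreasing in $u$, we have $\sum_z\bar q^{\sigma,j}(z)\le\Lambda$.

For a regular $\sigma$ with $t(\sigma)=t$, the product in (2) factors as
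$$P(E_s\mid\mathcal F_{t-1})\prod_{i=1}^{|\sigma|}q_{t-1}^{\sigma_{i-1},j_i}(t_i,k_i)\ \le\ w(s)\prod_{i=1}^{|\sigma|}\bar q^{\sigma_{i-1},j_i}(t_i,k_i).$$
Each certificate occurs in (2) for only one $t$. For any prefix, the factors $\bar q$ sum to at most $(M+1)\Lambda=K$ over the next letter. The sum over $t$ of the last term of (2) is thus at most
$$(M+1)\sum_sw(s)\sum_{n=1}^{D+1}K^n.$$

We have $\sum_sP(E_s)\le L$, and $p(1-\ln p)$ is concave and increasing on $[0,1]$. Lemma 3 therefore gives $\mathbb E\sum_sw(s)\le L(1+\ln T)$. Taking expectations in (2) and using (1),
$$\begin{aligned}\mathbb E\sum_t\pi_t&\le(M+1)L+1+(M+1)L(1+\ln T)\sum_{n=1}^{D+1}K^n\\&\le2(M+1)L(1+\ln T)K^{D+1}\ \le\ LK^{D+2}.\qquad\blacksquare\end{aligned}$$

***Proof of Theorem 2:*** Let $\mathcal C=\{0,\dots,M\}$. For $\theta=1$, use the class of Section VI-B.

For $\theta=0$, use one context and all $M+1$ rules. The first step costs at least $1/(M+1)$ in the worst case. Searching $S_1$ afterwards never misses, and this is feasible because $d+1\le M$.

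In the remaining cases, put $\beta=1/(1-\theta)\in(1,M]$.

*The hypergraph.* We claim that there is a constant $C$ with the following property. For each $n\ge8$, some $M$-partite $M$-uniform hypergraph $G_n$ has $n$ vertices per part and at least $n^\beta/2$ edges, and
$$\text{any }u\text{ vertices span at most }Cu^\beta\text{ edges.}\tag{3}$$

For $\beta=M$, take all edges. Otherwise keep each edge independently with probability $n^{\beta-M}$, and put $C=\max\{e^2,1/(M-\beta)\}$.

Consider a set of $u$ vertices and write $\xi=u/(Mn)$. The expected number of edges it spans is at most $(u/M)^Mn^{\beta-M}\le u^\beta\xi^{M-\beta}$. By the Chernoff bound, it violates (3) with probability at most
$$(e\xi^{M-\beta}/C)^{Cu^\beta}\le(e^{-C}\xi)^u.$$
There are at most $(e/\xi)^u$ such sets, so (3) fails with probability at most $\sum_{u\ge1}e^{(1-C)u}<1/4$. By Chebyshev's inequality, there are fewer than $n^\beta/2$ edges with probability at most $1/2$. This proves the claim.

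Let $G$ be the disjoint union of the $G_n$, with parts numbered $1,\dots,M$. It satisfies (3) because $\beta\ge1$.

*The class.* The contexts are the edges of $G$. For each vertex $v$ in part $j$, include every rule with values in $\{0,j\}$ that equals 0 on all edges not containing $v$.

*Lower bound.* Take $n=\lceil(2T)^{1/\beta}\rceil+8$, and present $T$ distinct edges of $G_n$. Display $S_t=\{0,J_t\}$, with the $J_t$ independent and uniform on $\{1,\dots,M\}$.

The zero rule is consistent with these observations. Call its loss $\ell_0$. For $v$ in part $j$, the rule that equals $j$ exactly on those $x_t\ni v$ with $J_t=j$ is also consistent. Its loss $\ell_v$ satisfies
$$\mathbb E\ell_v\ge\frac1M\sum_{t:\,v\in x_t}\mathbb E\bigl(1-\alpha_t(j)\bigr).$$
Summing over the $Mn$ vertices gives
$$\mathbb E\ell_0+M\sum_v\mathbb E\ell_v\ge\sum_t\mathbb E\sum_{j=0}^M\bigl(1-\alpha_t(j)\bigr)\ge T.$$
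Hence $V_T\ge T/(1+M^2n)=\Omega(T^\theta)$.

*Upper bound.* On a repeated context, search the set observed at its first occurrence. This never misses.

On a new context, use greedy load balancing [16], with all loads initially zero. Choose a least loaded vertex of the edge, say in part $j$. Increase its load by one and search $\mathcal C\setminus\{j\}$. A rule attached to $v$ is then missed at most as often as the final load of $v$.

Call the new load the *height* of the edge, and let $e_i$ count the edges of height greater than $i$. For $i\ge1$, exactly $e_{i-1}-e_i$ vertices have final load at least $i$. These vertices span every edge of height greater than $i$. By (3),
$$e_{i-1}-e_i\ge(e_i/C)^{1/\beta}.$$
Thus at most $1+C^{1/\beta}2^{k\theta}$ indices $i$ satisfy $2^k\le e_i<2^{k+1}$. The maximum load is the number of indices $i\ge0$ with $e_i\ge1$. Summing over $0\le k\le\log_2T$ bounds it by $O(T^\theta)$. ∎

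***Proof of Lemma 2:*** We drop the index $t$ and write $G=\sum_iq(i)g(i)$. The parameters satisfy
$$b\ge0,\qquad a-1\le b,\qquad a\xi-(\bar M/d)\xi^2\le b\quad\text{for all }\xi.\tag{4}$$
The middle inequality uses $r\le r_0$.

Let $z$ minimize $p$ on $S$, and let $R=\{i\in S:a-p(i)\ge-p(z)\}$. Then $z\in R$ and
$$G=\sum_{i\in R}q(i)\bigl(a-p(i)\bigr)-p(z)\bigl(1-q(R)\bigr).$$
If $p$ is the indicator of the support of $q$, or if $p(z)=1$, then $G\le q(R)(a-1)\le b$.

Otherwise, let $R_1=\{i\in R:p(i)=1\}$, $c=|R_1|\le d$ and $w=q(R_1)<1$. Put $\tilde q=q/(1-w)$ outside $R_1$. Since
$$\bar M-c=\sum_{i\notin R_1}p(i)\le\kappa(1-w),$$
we have $p(i)\ge(\bar M-c)\tilde q(i)$ on $R\setminus R_1$.

Let $R_2=R\setminus(R_1\cup\{z\})$, so that $|R_2|\le d-c$. Put $\xi=\tilde q(R_2)$ and $u=\tilde q(z)\in[0,1-\xi]$. Then $G\le w(a-1)+(1-w)F(u)$, where
$$F(u)=a(\xi+u)-(\bar M-c)\Bigl[\sum_{i\in R_2}\tilde q(i)^2+u(1-\xi)\Bigr].$$
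Since $F$ is affine, it suffices to bound it at the two endpoints.

At $u=0$, we have $F=0$ if $R_2$ is empty. Otherwise the Cauchy–Schwarz inequality and $(\bar M-c)/(d-c)\ge\bar M/d$ give $F\le a\xi-(\bar M/d)\xi^2$.

At $u=1-\xi$, the bracket is the sum of squares of a probability vector with at most $d-c+1\le\bar M-c$ entries. Hence $F\le a-1$.

By (4), $F\le b$ at both endpoints, and so $G\le b$. ∎

***Proof of Theorem 4:*** We have $d/r_0=\bar M+\sqrt{\bar M(\bar M-d)}>d+2$. Thus $n\ge d+2\ge3$, and $\delta\le1/48$.

Fix a pool $U_1$ of $n+1$ locations. Choose in turn a uniform $n$-subset $U_2\subset U_1$, a uniform $(d+1)$-subset $U_3\subset U_2$, and a uniform *home* in $U_3$. The play has three phases.

In phase $i\in\{1,2\}$, the set $S_t$ consists of a fresh uniform $d$-subset of $U_i$ and a fresh uniform location outside $U_1$. The evader is at home if its home is in $S_t$, and at the outside location otherwise. In phase 3, $S_t=U_3$ and the evader is at home.

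During phase $i$, the home is uniform on $U_i$ given that pool and all observations so far. Put $\xi_i=d/|U_i|$ for $i=1,2$. In these phases the evader is at home with probability $\xi_i$, and it is caught with probability at most
$$\frac Md\,\xi_i^2+\frac M{m-n-1}.$$
In phase 3 it is caught with probability at most $\min\{1,M/(d+1)\}=\phi(1)$.

Give phase 3 a fraction $f=(\rho-r)/(1-r)$ of the time. Since $\xi_1<r\le\xi_2$, the remainder can be divided so that $\xi_i$ has time average $r$. The time average of $\xi_i^2$ is then
$$(\xi_1+\xi_2)r-\xi_1\xi_2\le\frac{(\xi_1+\xi_2)^2}{4\xi_1\xi_2}\,r^2=\Bigl(1+\frac1{4n(n+1)}\Bigr)r^2,$$
and it equals $r^2$ when $d/r$ is an integer.

The expected fraction of time at home is $\rho$. Since $\phi(\rho)=(1-f)\phi(r)+f\phi(1)$, the expected catch rate is at most $(1+\delta)\phi(\rho)+M/(m-n-1)$. Rounding the phase lengths changes these quantities by $O(1/T)$.

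If $\rho=1$, the evader is always at home and the proof is complete. Otherwise, shrink all phases by a factor $1-\epsilon/2$, assuming $\epsilon<1$, and give the freed time to phase 3. This raises the bound on the catch rate by at most $\epsilon/2$, and it raises the expected home fraction strictly above $\rho$.

Visits home are independent across steps, so the play is $\rho$-predictable with probability tending to 1. For large $m$ and $T$, the expected catch rate conditional on this event is at most $(1+\delta)\phi(\rho)+\epsilon$. Some $\rho$-predictable play therefore satisfies this bound. ∎
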